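# 98%-Effective Continuous-Quantity Policies for Multistage Inventory Systems with Poisson Demand and Zero Upstream Leadtimes

Claude

*Autonomous unpublished manuscript*

We study an $N$-stage serial inventory system with Poisson demand, backlogging, and a setup cost at every stage. The leadtime into Stage 1 is any constant, and all other leadtimes are zero. Treating quantities as continuous, Chen (1999) obtained a 94%-effective policy for two stages. Under the same assumptions, we construct a policy that is 98%-effective for every $N$ and 98.5%-effective for $N=2$. The two-stage constant is the best possible against Chen's lower bound, and the guarantees extend to assembly systems. When quantities must be integers, we give an exactly optimal policy for two stages. For more stages with integer quantities, the guarantee holds up to an explicit additive term.

(*Multi-Echelon Inventory*; *Setup Costs*; *Power-of-Two Policy*; *Performance Guarantee*)

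## 1. Introduction

In deterministic multistage lot sizing, rounding the reorder intervals to powers of two loses about 6% when the base period is fixed and about 2% when it is optimized (Maxwell and Muckstadt 1985, Roundy 1985, 1986). Chen (1999) carried the first figure over to a stochastic system with two stages in series and Poisson demand. He also pointed out why his argument stops short of the second: the upstream batch size depends on the downstream one in a complicated way.

This paper proves the 2% bound for any number of stages. The *effectiveness* of a policy is the optimal long-run average cost divided by the policy's cost. We keep Chen's two assumptions, namely that only Stage 1 may have a positive leadtime and that quantities are continuous. Our policy costs at most

$$\rho_N=\frac{\sinh(\frac12\ln 2)}{N\sinh(\frac1{2N}\ln 2)}$$

times a lower bound on the cost of all policies (Theorem 3). Here $\rho_2\approx1.01505$, and $\rho_N$ increases to $1/(\sqrt2\ln2)\approx1.02014$. For two stages the lower bound is Chen's, and we give an instance whose optimal cost is exactly $\rho_2$ times that bound.

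The policy is easy to run. Each stage has one order-up-to level. Stage 1 uses a reorder point that depends only on which upstream stage is the nearest with stock on hand. When that point is reached, all stages below that stage are replenished together.

We then relax the model in two ways. For integer quantities, Chen expressed the two-stage optimum as an integer program with an unbounded number of variables. We solve it by means of four single-stage problems (Theorem 4). For more stages we bound the additional loss from integrality (Theorem 5). We also extend Theorem 3 to assembly systems (Theorem 6).

Work since 1999 has obtained larger constants in other settings. With positive leadtimes at both of two stages, Hu and Yang (2014) prove parameter-dependent bounds. These include $5/4$ for continuous quantities when the induced upstream lot is at least the downstream lot. Hu (2026a) proves a uniform factor $\sqrt2$ for two-stage echelon $(R,nQ)$ policies with integer quantities, and shows that it is tight for that class. For distribution systems, see Chu and Shen (2010), whose benchmark is the best power-of-two policy, and Hu (2026b). Our results do not cover positive upstream leadtimes. For zero upstream leadtimes, we know of no earlier guarantee better than Chen's 94%.

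The closest deterministic work is Atkins and Sun (1995) and Sun and Atkins (1997), who reach 98% in serial and assembly systems with backlogging; see also Mitchell (1987). From them we take the idea of rounding shipment *frequencies* instead of batch sizes. Their cost separates by stage, whereas ours does not. The main new step is Theorem 2, which bounds the nonseparable cost by a separable function of EOQ form. It is a multistage version of the insensitivity inequality of Zheng (1992).

Section 2 sets up the model, and §3 derives the lower bound. Section 4 defines the policies and bounds their cost. Section 5 proves the main theorem. Integer quantities and assembly systems are treated in §§6 and 7.

## 2. Preliminaries

### 2.1. Model and Notation

Unit demands reach Stage 1 as a Poisson process with rate $\lambda>0$. Stage $i+1$ supplies Stage $i$, and an unlimited source supplies Stage $N$. Shipments into Stage 1 take time $L\ge0$, and all others are instantaneous. Stage $i$ has setup cost $K_i>0$ per shipment received and echelon holding rate $h_i>0$. Backorders cost $p>0$ per unit per unit time. Let $D$ be Poisson with mean $\mu=\lambda L$, and put

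$$k_i=\lambda K_i,\qquad H=\sum_{i=1}^N h_i,\qquad P_i=p+\sum_{l=i}^Nh_l,\qquad P_{N+1}=p .$$

Let $y_1$ be the inventory position of Stage 1 and, for $i\ge2$, let $y_i$ be the echelon inventory level of Stage $i$. Stage $i\ge 2$ has $y_i-y_{i-1}$ units on hand, so feasibility means $y_1\le\dots\le y_N$. With the accounting of Chen (1999, §2), holding and backorder costs are charged at rate $\sum_i g_i(y_i)$, where

$$g_1(y)=E[h_1(y-D)^++P_2(y-D)^-],\qquad g_i(y)=h_i(y-\mu)\quad(i\ge2).$$

We have left out the constant pipeline cost $(H-h_1)\mu$. Restoring it can only improve our guarantees.

Write $A_i=g_1+\dots+g_i$ and $\gamma(y)=P_1E(y-D)^+$. Then

$$A_i(y)=\gamma(y)-P_{i+1}(y-\mu),\qquad g_i(y)\ge h_i(y-\mu).\tag{1}$$

The function $\gamma$ is nonnegative and nondecreasing. Each $A_i$ is convex, tends to infinity in both directions, and has slopes at least $-P_{i+1}$. Each $g_i$ has slopes at most $h_i$.

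### 2.2. Integer and Continuous Quantities

As in Chen (1999), decisions are made at demand epochs, so time can be counted in demands.

In the *integer model*, each period begins with the option of raising any of the integers $y_i$, at cost $k_i$ for each one raised. The cost $\sum_i g_i(y_i)$ is then paid, and all the $y_i$ fall by one. The average cost per period is the cost per unit time of the Poisson system.

In the *continuous model*, the $y_i$ are real and fall at unit speed between shipments. Each upward jump of $y_i$ costs $k_i$, and $\sum_i g_i(y_i)$ is integrated over time. For two-stage cyclic policies, this is Chen's approximation $\mathbf P$. Sections 3–5 and 7 use the continuous model.

In either model, any feasible state can be reached at finite cost, so the initial state is immaterial. A policy is *nested* if every shipment into a Stage $i\ge2$ coincides with one into Stage $i-1$. Any policy can be made nested. For $i=2,\dots,N$ in turn, postpone each shipment into Stage $i$ until Stage $i-1$ is next replenished. This preserves feasibility, adds no setups, and does not raise $y_i$. Lower bounds therefore need only be proved for nested policies.

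A *run* of $y_i$ is a time interval with no shipment into Stage $i$, except possibly at its start. When $N=2$, a *cycle* is a maximal run of $y_2$ within the horizon considered. Under a nested policy, every cycle except possibly the first begins with a setup at both stages.

### 2.3. Existing Results

Let $J$ be convex on $\mathbb R$ and tend to infinity in both directions. Define

$$V_J(s)=\int_{-\infty}^s[J(s)-J(y)]^+dy .$$

This continuous function is zero up to the largest minimizer of $J$ and then increases strictly to infinity. Hence, for $k>0$, there are unique $r<S$ with

$$V_J(S)=k,\qquad J(r)=J(S).\tag{2}$$

These are the optimality conditions of the single-stage model with setup term $k$ and cost rate $J$, whose optimal cost is $J(S)$ (Zheng 1992). For newsvendor cost rates, Zheng also showed that multiplying the optimal batch size by $x$, and reoptimizing $r$, multiplies the cost by at most

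$$\epsilon(x)=\tfrac12(x+1/x).$$

Next let $J$ be a function on $\mathbb Z$ whose sublevel sets are finite intervals, and put

$$c(k,J)=\min_{r<S}\frac{k+\sum_{y=r+1}^SJ(y)}{S-r}.$$

Then $c(k,J)$ is the unique solution $c$ of

$$\sum_y[c-J(y)]^+=k,\tag{3}$$

and the interval $\{y:J(y)<c\}$ is optimal. Indeed, that interval minimizes $k+\sum_{r+1}^S[J(y)-c]$, and the minimum is zero. Federgruen and Zheng (1992) give an algorithm for this problem.

We will also use the identity

$$(u+w)^+=u^++(\min\{u,0\}+w)^+\qquad(w\ge0).\tag{4}$$

## 3. Lower Bound

The bound combines the induced penalties of Clark and Scarf (1960) and Chen and Zheng (1994) with the merging of stages familiar from deterministic models. As in Chen (1999), order-up-to levels decide which stages are merged.

### 3.1. Blocks of Stages

Start with $U_0=0$. Suppose blocks $1,\dots,j-1$ have been formed and $a$ is the first stage not yet assigned. For $i=a,\dots,N$, let

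$$J_i=U_{j-1}+g_a+\dots+g_i ,$$

and let $s_i$ solve $V_{J_i}(s_i)=k_a+\dots+k_i$. Let $b=b_j$ be the largest index minimizing $s_i$. Block $j$ is $\{a,\dots,b\}$. Put $S_j=s_b$, let $r_j<S_j$ satisfy $J_b(r_j)=J_b(S_j)$, and define

$$z_j=J_b(S_j),\qquad U_j(y)=J_b(\min\{y,r_j\}).$$

The function $U_j$ is convex and nonincreasing, with minimum $z_j$. Continue until all stages are assigned. Let $M$ be the number of blocks, and set $B=z_M$.

**Lemma 1.** (a) *We have $r_1>\dots>r_M$ and $U_j(y)=A_{b_j}(\min\{y,r_j\})$.* (b) *We have $S_1<\dots<S_M$.*

**Proof.** (a) The formula is immediate for $j=1$. At step $j\ge2$, the function $J_b$ is strictly increasing on $[r_{j-1},\infty)$, so $r_j<r_{j-1}$. By induction, $J_b=A_b$ on $(-\infty,r_{j-1}]$, which gives the formula.

(b) Consider step $j$ and an index $i>b$. Let $J_i'=U_j+g_{b+1}+\dots+g_i$ be the corresponding function at step $j+1$. For $y\le S_j$, apply (4) with $u=z_j-J_b(y)$ and $w=(h_{b+1}+\dots+h_i)(S_j-y)$. Since $\min\{u,0\}=z_j-U_j(y)$, integration gives

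$$V_{J_i}(S_j)=k_a+\dots+k_b+V_{J_i'}(S_j).\tag{5}$$

The left side is less than $k_a+\dots+k_i$ because $s_i>S_j$. So $V_{J'_i}(S_j)<k_{b+1}+\dots+k_i$ for every $i>b$, and hence $S_{j+1}>S_j$. □

### 3.2. The Bound

The next proof uses the fact that a run visits each level at most once. Hu (2026a) also builds on this observation.

**Lemma 2.** *Suppose that $y_i\ge y_1$ for all $i$ throughout an interval of length $T$. Suppose also that the interval splits into $\nu_i$ runs of $y_i$, where $\nu_i$ is nonincreasing in $i$ within each block. Then*

$$\int\sum_i g_i(y_i(t))\,dt+\sum_i\nu_ik_i\ge BT .$$

**Proof.** For block $j=\{a,\dots,b\}$, use the functions $J_i$ of step $j$, with $J_{a-1}=U_{j-1}$. Define

$$\Psi_i(y)=[J_i(S_j)-J_i(y)]^+\,\mathbf 1\{y\le S_j\}\quad(a-1\le i\le b),\qquad \psi_i=\Psi_i-\Psi_{i-1}\quad(a\le i\le b).$$

Note that $\Psi_{a-1}=0$, and in particular $\psi_1\ge0$.

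For $i\ge2$ and $y\le S_j$, identity (4) gives

$$\psi_i(y)=\big(h_i(S_j-y)-[J_{i-1}(y)-J_{i-1}(S_j)]^+\big)^+\ge0,$$

and therefore

$$g_i(y)+\psi_i(y)=\max\big\{g_i(y),\ g_i(S_j)-[J_{i-1}(y)-J_{i-1}(S_j)]^+\big\}.$$

The term $[J_{i-1}(y)-J_{i-1}(S_j)]^+$ is convex, nonnegative and zero at $S_j$, so it is nonincreasing for $y\le S_j$. Also $\psi_i=0$ on $[S_j,\infty)$. Thus $g_i+\psi_i$ is nondecreasing on $\mathbb R$ for $i\ge2$.

Next,

$$U_{j-1}+\sum_{i=a}^b(g_i+\psi_i)=J_b+\Psi_b=\max\{J_b,z_j\}\ge U_j .$$

Chaining this inequality over the blocks and using $y_i\ge y_1$, we get

$$\sum_i(g_i+\psi_i)(y_i)\ge\sum_i(g_i+\psi_i)(y_1)\ge U_M(y_1)\ge B.\tag{6}$$

The time integral of $\psi_i(y_i(t))$ is at most $\nu_i\int_{\mathbb R}\psi_i$. Since $S_j\le s_i$, we have $\int\Psi_i\le k_a+\dots+k_i$ for $a\le i\le b$. Summation by parts then gives $\sum_{i=a}^b\nu_i\int\psi_i\le\sum_{i=a}^b\nu_ik_i$. Integrating (6) over the interval completes the proof. □

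**Theorem 1.** *In the continuous model, every policy has long-run average cost at least $B$.*

**Proof.** Take a nested policy, and let $\nu_i$ be one plus the number of shipments into Stage $i$ during $(0,T)$. By Lemma 2, the cost up to time $T$ is at least $BT-\sum_ik_i$ on every path. □

**Remark.** For $N=2$, the calculation (5) with $b=1$ shows when the stages stay separate. They do so exactly when the order-up-to level of the induced-penalty problem exceeds that of Stage 1. So $B+h_2\mu$ is the bound $B^*$ of Chen (1999, Theorem 1).

## 4. A Class of Cyclic Policies

Our policies keep $y_i$ equal across the stages of a block. Each block then acts as one stage whose $k$, $h$ and $g$ are the sums over the block. The result is an $M$-stage instance of the same model. **In this section, $k_j,h_j,g_j,A_j$ and $P_j$ refer to this merged system.** In particular, $P_{M+1}=p$.

Put $z_0=0$ and $c_j=z_j-z_{j-1}$, so that $\sum_jc_j=B$. By Lemma 1 and (2),

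$$A_j(r_j)=z_j,\qquad g_j(S_j)=c_j,\tag{7}$$

$$k_j+\int_{r_j}^{S_j}(g_j-c_j)+\int_{r_j}^{r_{j-1}}(A_{j-1}-z_{j-1})=0 .\tag{8}$$

The last integral is absent when $j=1$.

### 4.1. The Policies and Their Cost

A policy in the class $\mathcal C$ has reorder points $\hat r_j$, order-up-to levels $\hat S_j$, and frequencies $\hat f_j>0$, for $j=1,\dots,M$. The ratios $n_j=\hat f_j/\hat f_{j+1}$, $j<M$, must be positive integers. With the convention $\hat f_{M+1}=0$, we require

$$\hat f_M(\hat S_M-\hat r_M)=1,\qquad \hat f_j(\hat S_j-\hat r_j)=\hat f_{j+1}(\hat S_{j+1}-\hat r_j)\quad(j<M),\tag{9}$$

$$\hat r_j<\hat S_1\quad\text{whenever }\hat f_j>\hat f_{j+1}.\tag{10}$$

These conditions give $\hat S_{j+1}-\hat S_j=(n_j-1)(\hat S_j-\hat r_j)$ and, by induction, $\hat S_1\le\dots\le\hat S_M$.

The policy starts from $y=\hat S$ and applies the following rule.

> Let $j$ be the largest index with $y_1=\dots=y_j$. When $y_1$ falls to $\hat r_j$, raise $y_i$ to $\hat S_i$ for all $i\le j$.

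Call this an event of type $j$. After an event of type greater than $j$, Stage $j+1$ holds $(n_j-1)(\hat S_j-\hat r_j)$ units. Each event of type $j$ removes $\hat S_j-\hat r_j$ of them, and events of lower type remove none. So exactly $n_j-1$ events of type $j$ occur between consecutive events of higher type. The policy is therefore feasible and has period $\hat S_M-\hat r_M$. Events of type $j$ occur at rate $\hat f_j-\hat f_{j+1}$. For $M=2$, this is the shipment pattern used by Chen.

**Lemma 3.** *The average cost $C$ of a policy in $\mathcal C$ satisfies*

$$C-B\le\frac12\sum_{j=1}^M\Big[\hat f_jh_j(\hat S_j-S_j)^2+(\hat f_j-\hat f_{j+1})P_{j+1}(\hat r_j-r_j)^2\Big].$$

**Proof.** In one period, $y_i$ descends through almost every level as often as it jumps over it. Hence

$$C-B=\sum_j(\hat f_j-\hat f_{j+1})\sum_{i\le j}\Big[k_i+\int_{\hat r_j}^{\hat S_i}(g_i-c_i)\Big].$$

By (8) and induction on $j$, we have $\sum_{i\le j}[k_i+\int_{r_j}^{S_i}(g_i-c_i)]=0$. Subtracting these sums and using (7),

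$$C-B=\sum_j\hat f_j\int_{S_j}^{\hat S_j}[g_j(y)-g_j(S_j)]\,dy+\sum_j(\hat f_j-\hat f_{j+1})\int_{\hat r_j}^{r_j}[A_j(y)-A_j(r_j)]\,dy .$$

The slopes of $g_j$ are at most $h_j$, and those of $A_j$ are at least $-P_{j+1}$. So, whichever way their limits are ordered, the two integrals are at most $h_j(\hat S_j-S_j)^2/2$ and $P_{j+1}(\hat r_j-r_j)^2/2$, respectively. □

### 4.2. Target Frequencies and Weights

Define target frequencies by imposing (9) on the levels of the lower bound:

$$f_M^*=\frac1{S_M-r_M},\qquad f_j^*=f_{j+1}^*\,\frac{S_{j+1}-r_j}{S_j-r_j}.$$

Lemma 1 gives $f_1^*>\dots>f_M^*>0$, but the ratios need not be integers. For $j\ge2$, let $\delta_j=\gamma(r_{j-1})-\gamma(r_j)\ge0$. Define

$$\beta_i=\frac1{P_{i+1}}-\frac1{P_i},\qquad m_{ij}=\begin{cases}P_{i+1}(S_i-r_i),&j=i,\\ \delta_j,&j>i,\end{cases}\qquad w_j=p\sum_{i\le j}\beta_im_{ij}>0 .$$

**Lemma 4.**

(a) *For $j\ge2$, $\ \delta_j=P_{j+1}(S_j-r_j)-P_j(S_j-r_{j-1})$.*

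(b) *For every $i$, $\ \sum_{j\ge i}m_{ij}f_j^*=p$.*

(c) *$\sum_jw_j\le B$.*

**Proof.** (a) By (7), $A_j(r_j)-A_{j-1}(r_{j-1})=(P_j-P_{j+1})(S_j-\mu)$. Substitute (1) and rearrange.

(b) The case $i=M$ is the definition of $f_M^*$. Multiplying (a) by $f_j^*$ gives $\delta_jf_j^*=m_{jj}f_j^*-m_{j-1,j-1}f_{j-1}^*$, so the sum telescopes.

(c) By (1), (7) and $h_i=\beta_iP_iP_{i+1}$,

$$\frac{z_i}{P_{i+1}}-\frac{z_{i-1}}{P_i}=\beta_iz_i+\frac{c_i}{P_i}\ge\beta_i\big[\gamma(r_i)+P_{i+1}(S_i-r_i)\big]\ge\beta_i\sum_{j\ge i}m_{ij}.$$

The last step uses $\sum_{j>i}\delta_j=\gamma(r_i)-\gamma(r_M)\le\gamma(r_i)$. The left sides add up to $B/p$. □

### 4.3. An Insensitivity Theorem

Take any $f_1\ge\dots\ge f_M>0$ with integer ratios $f_j/f_{j+1}$. Let $q\ge1$ be the smallest index with $\sum_{l>q}\delta_lf_l<p$, and put

$$\hat f_j=f_{\max\{j,q\}}.$$

This merges Stages $1,\dots,q$, which is needed to keep shipment sizes positive. With $t_0=0$, define

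$$x_j=\frac{p-\sum_{l\ge j}m_{jl}\hat f_l}{\hat f_j},\qquad t_j=\sum_{i\le j}\beta_ix_i,$$

$$\hat r_j=r_j-t_j,\qquad \hat S_j=S_j-t_j+\frac{x_j}{P_{j+1}}=S_j-t_{j-1}+\frac{x_j}{P_j}.\tag{11}$$

Denote this choice of parameters by $\pi(f)$.

**Theorem 2.** *For every such $f$, the policy $\pi(f)$ belongs to $\mathcal C$. Its average cost in the continuous model is at most*

$$B+\sum_{j=1}^Mw_j\big[\epsilon(f_j/f_j^*)-1\big].$$

**Proof.** We first check (9) and (10). Put $v_j=(p-\sum_{l>j}\delta_l\hat f_l)/P_{j+1}$. The two expressions for $\hat S_j$ in (11), together with Lemma 4(a), give

$$\hat f_j(\hat S_j-\hat r_j)=v_j\quad(j\ge1),\qquad \hat f_j(\hat S_j-\hat r_{j-1})=v_{j-1}\quad(j\ge2).$$

Since $v_M=1$, this proves (9).

The product $P_{j+1}v_j$ is nondecreasing in $j$, while $P_{j+1}$ is decreasing. By the choice of $q$, we thus have $v_j\le0$ for $j<q$ and $0<v_q<\dots<v_M$. For $j>q$, it follows that $\hat f_j(\hat r_{j-1}-\hat r_j)=v_j-v_{j-1}>0$. For $j<q$, we have $\hat f_j=\hat f_{j+1}$, and so $\hat S_j=\hat S_{j+1}$ by (9). Hence $\hat r_j\le\hat r_q<\hat S_q=\hat S_1$ for all $j\ge q$. This proves (10).

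Now write $\sigma_j=\hat S_j-S_j$. By (11), $t_j=x_j/P_{j+1}-\sigma_j$ and $t_{j-1}=x_j/P_j-\sigma_j$. Expanding the squares yields

$$h_j\sigma_j^2+P_{j+1}t_j^2-P_jt_{j-1}^2=\beta_jx_j^2 .$$

Collecting the coefficient of each $\hat f_j$ in Lemma 3 therefore gives

$$C-B\le\frac12\sum_i\beta_i\hat f_ix_i^2 .\tag{12}$$

Let $d_j=|f_j-f_j^*|$ for $j\ge q$, and $d_j=(\hat f_j-f_j^*)^+$ for $j<q$. By Lemma 4(b), $\hat f_ix_i=\sum_{j\ge i}m_{ij}(f_j^*-\hat f_j)$. For $i<q$, this quantity is negative, since it equals $P_{i+1}v_i-m_{ii}\hat f_i$. So for every $i$,

$$|\hat f_ix_i|\le\sum_{j\ge i}m_{ij}d_j .$$

Moreover,

$$\frac{d_j^2}{\hat f_jf_j^*}\le2\big[\epsilon(f_j/f_j^*)-1\big].$$

For $j\ge q$ this is an identity. For $j<q$, either $d_j=0$ or $f_j^*<\hat f_j\le f_j$, and $\epsilon$ increases on $[1,\infty)$.

Apply the Cauchy–Schwarz inequality, Lemma 4(b), and $\hat f_i\ge\hat f_j$ for $j\ge i$:

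$$\hat f_ix_i^2\le\frac1{\hat f_i}\Big(\sum_{j\ge i}m_{ij}f_j^*\Big)\sum_{j\ge i}m_{ij}\frac{d_j^2}{f_j^*}\le2p\sum_{j\ge i}m_{ij}\big[\epsilon(f_j/f_j^*)-1\big].$$

Substituting in (12) proves the theorem. □

**Remark.** For $M=1$, Theorem 2 and Lemma 4(c) give Zheng's inequality. For general $M$, the weights do not depend on $f$, and the ratio constraints on $f$ are unaffected by scaling. These two properties allow the base period to be optimized.

## 5. 98%-Effective Policies

The next lemma is Roundy's (1985, 1986) averaging over the base period, with the dependence on the number of stages retained.

**Lemma 5.** *There are $f_1\ge\dots\ge f_M>0$, with all ratios powers of two, such that $\sum_jw_j\epsilon(f_j/f_j^*)\le\rho_M\sum_jw_j$. They can be found by comparing at most $M$ candidates.*

**Proof.** Let $\ell=\ln2$. For real $u$, let $f_j(u)$ be the number of the form $e^u2^n$, $n\in\mathbb Z$, for which $\ln(f_j(u)/f_j^*)\in[-\ell/2,\ell/2)$. This rounding preserves order. The function $R(u)=\sum_jw_j\epsilon(f_j(u)/f_j^*)$ has period $\ell$. Since $\epsilon(e^s)=\cosh s$, its integral over a period is $2\sinh(\ell/2)\sum_jw_j$.

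Each exponent $n$ changes once per period. A period beginning at such a change thus splits into $M$ intervals on which all exponents are constant. Let their lengths be $\ell_1,\dots,\ell_M$, some of which may be zero.

On a nonempty interval $i$, we have $R(u)=R_i\cosh(u-u_i)$ for some $u_i$. Here $R_i$ is the value obtained by keeping that interval's exponents and choosing the best scale factor $e^{u_i}$. These rescaled vectors are the candidates.

The integral of $\cosh$ over any interval of length $\ell_i$ is at least $2\sinh(\ell_i/2)$. By convexity of $\sinh$ on $[0,\infty)$,

$$2\sinh(\ell/2)\sum_jw_j\ge(\min_iR_i)\sum_i2\sinh(\ell_i/2)\ge(\min_iR_i)\,2M\sinh\frac{\ell}{2M}.\qquad□$$

**Theorem 3.** *Consider the $N$-stage serial system with zero leadtimes above Stage 1 and continuous quantities. With $f$ from Lemma 5, the policy $\pi(f)$ costs at most $\rho_NB$. It is thus at least 98%-effective for every $N$, and at least 98.5%-effective for $N=2$.*

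**Proof.** By Theorem 2, Lemma 5 and Lemma 4(c), the cost is at most

$$B+(\rho_M-1)\sum_jw_j\le\rho_MB\le\rho_NB.$$

Now apply Theorem 1, noting that $1/\rho_N>\sqrt2\ln2>0.98$ and $1/\rho_2>0.985$. □

Computing the policy takes at most $N(N+1)/2$ single-stage problems of the form (2), followed by explicit formulas.

**Proposition 1.** *There is a two-stage instance of the continuous model whose optimal cost is exactly $\rho_2B$.*

**Proof.** Take $L=0$, and define $\beta_1,\beta_2$ from the two original stages. For $\phi_1>\phi_2>0$, consider the setup terms $k_j(\phi)=p^2\beta_j/(2\phi_j^2)$.

The function $g_1$ is V-shaped with slopes $-P_2$ and $h_1$. Solving (2) gives $S_1-r_1=p/(P_2\phi_1)$ and $A_2(r_1)=p^2\beta_1/\phi_1$. The function $U_1+g_2$ is V-shaped about $r_1$, with slopes $-p$ and $h_2$. Solving (2) again gives $S_2-r_1=p/(P_2\phi_2)$. Thus $S_2>S_1$, the stages stay separate by the remark in §3, and the lower bound is

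$$B(\phi)=p^2\beta_1/\phi_1+p^2\beta_2/\phi_2 .$$

Consider a cycle of length $T$ with $n$ runs of $y_1$, and put $f=(n/T,1/T)$. Apply Lemma 2 with the setup terms $k(\phi)$ and let $\phi\to f$. This shows that the average holding and backorder cost in the cycle is at least $\sum_jp^2\beta_j/(2f_j)$.

Now choose $p=1$, $P_2=4/3$ and $P_1=4/(3-\sqrt2)$, so that $\beta_1=\sqrt2\beta_2$. Let the actual setup terms be $k(\sqrt2,1)$. Including setups, the average cost of the cycle is at least

$$\frac B2\Big[\epsilon\Big(\frac n{\sqrt2\,T}\Big)+\epsilon\Big(\frac1T\Big)\Big]\ge B\cosh\Big(\frac12\ln\frac n{\sqrt2}\Big)\ge B\cosh\frac{\ln2}4=\rho_2B .$$

The second inequality holds because $n$ is a positive integer. Summing over cycles shows that every nested policy costs at least $\rho_2B$. Theorem 3 supplies the matching policy. □

## 6. Integer Quantities

We return to the original stages and drop the continuous approximation.

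### 6.1. An Optimal Policy for Two Stages

Let $N=2$. All levels in this subsection are integers, and $r_i,S_i,c_1$ denote the discrete counterparts of the earlier quantities. Put

$$c_1=c(k_1,g_1),\qquad (r_1,S_1]=\{y:g_1(y)<c_1\}.$$

Let $U(y)=g_1(y)$ for $y\le r_1$, and $U(y)=c_1$ otherwise. This function is convex and nonincreasing. Put

$$J=U+g_2,\qquad z=c(k_2,J),\qquad(r_2,S_2]=\{y:J(y)<z\},$$

$$n^*=\max\Big\{1,\frac{S_2-r_1}{S_1-r_1}\Big\}.$$

Fix a minimizer $y_0$ of $g_1$. Then $r_1<y_0\le S_1$. Also $r_2\le r_1$, because $J$ increases strictly from $r_1+1$ on.

For an integer $n\ge1$, form a list consisting of $n-1$ *full copies* of the values $g_1(y)$, $y\in\mathbb Z$, and one *half copy* containing those with $y\ge y_0$. Sort it as $e_1\le e_2\le\cdots$, breaking ties in favor of levels closer to $y_0-\frac12$. Define

$$F_n(y)=\begin{cases}A_2(y),&y<y_0,\\ g_2(y)+e_{y-y_0+1},&y\ge y_0,\end{cases}\qquad C(n)=c(nk_1+k_2,F_n).$$

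The function $F_n$ equals $A_2$ for $y\le y_0$ and increases strictly for $y\ge y_0$. Its sublevel sets are therefore intervals, and (3) applies. Note that $F_1=A_2$.

**Lemma 6.** (a) *A cycle of $T$ periods with $n$ runs of $y_1$ costs at least $C(n)T$, including the setups $nk_1+k_2$.* (b) *There is a periodic policy $\pi_n$ with average cost at most $C(n)$.* (c) *$C(n)\ge z$.*

**Proof.** (a) The difference $y_2-y_1$ is nonnegative and nonincreasing during the cycle. Subtracting its final value from $y_2$ does not raise the cost. So we may assume $y_1=y_2$ in the last run.

In periods with $y_2<y_0$, we have $g_1(y_1)\ge g_1(y_2)$. Suppose there are $l$ other periods. In these, the values $g_1(y_1)$ occupy distinct entries of the list, with the last run using the half copy. The cost of these periods is thus at least $\sum_{y=y_0}^{y_0+l-1}F_n(y)$. In total, the holding and backorder cost is at least the sum of $F_n$ over some $T$ consecutive integers.

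(b) Let $(r,S]=\{y:F_n(y)<C(n)\}$, so that $r<y_0$. In each cycle, let $y_2$ run down through $(r,S]$. If $S<y_0$, take $y_1=y_2$.

Otherwise, select the first $S-y_0+1$ entries of the list. Those in the $i$th full copy correspond to an interval $(r^i,S^i]$ with $r^i\le y_0-1\le S^i$. Those in the half copy correspond to an interval $(y_0-1,S^n]$. Let $y_1$ run down through

$$(r^1,S^1],\ \dots,\ (r^{n-1},S^{n-1}],\ (r,S^n]$$

in turn, with empty intervals taking no time. The lengths add up to $S-r$, all jumps are nonnegative, and $y_2-y_1$ ends at zero. The policy is therefore feasible. Each cycle costs at most $nk_1+k_2+\sum_{r+1}^SF_n$.

(c) This is the bound of Chen and Zheng (1994). For $y_1\le y_2$, we have $\max\{g_1(y_1),c_1\}\ge U(y_2)$, and so

$$g_1(y_1)+g_2(y_2)+[c_1-g_1(y_1)]^++[z-J(y_2)]^+\ge z.$$

Sum this over a cycle of $\pi_n$ and use (3). □

**Theorem 4.** *In the two-stage integer model with zero leadtime at Stage 2, the optimal average cost is $\min\{C(\lfloor n^*\rfloor),C(\lceil n^*\rceil)\}$. The corresponding policy $\pi_n$ is optimal among all policies.*

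**Proof.** By Lemma 6, the optimal cost is $\inf_nC(n)$. It remains to locate the minimum.

Let $\Phi(l)=\sum_{y=y_0}^{y_0+l-1}g_2(y)$ for integers $l\ge0$, and interpolate linearly. This function is convex. For real $\nu\ge1$, define

$$W(\nu,c)=\sum_{y<y_0}[c-A_2(y)]^++\sup_\xi\Big\{\sum_y\xi_y[c-g_1(y)]-\Phi\Big(\sum_y\xi_y\Big)\Big\}-\nu k_1-k_2 ,$$

where $\xi$ is finitely supported and $0\le\xi_y\le\nu-\mathbf 1\{y<y_0\}$. The objective is concave in $\xi$, and the constraints are linear in $(\xi,\nu)$. So $W$ is concave in $\nu$. It is also nondecreasing in $c$.

For an integer $n$, filling the cheapest entries first gives

$$W(n,c)=\sum_y[c-F_n(y)]^+-nk_1-k_2 .$$

By (3), $C(n)\le c$ if and only if $W(n,c)\ge0$.

*Case 1: $S_2\ge S_1$.* Take $\xi_y=n^*-\mathbf 1\{y<y_0\}$ on $(r_1,S_1]$ and zero elsewhere. Then $\sum_y\xi_y=S_2-y_0+1$. Since $\sum_{r_1+1}^{S_1}g_1=c_1(S_1-r_1)-k_1$,

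$$W(n^*,z)\ge\sum_{r_2+1}^{S_2}(z-g_2)-\sum_{r_2+1}^{r_1}g_1-n^*\sum_{r_1+1}^{S_1}g_1-n^*k_1-k_2=\sum_{r_2+1}^{S_2}(z-J)-k_2=0 .$$

Fix any integer $n\ge1$. The set $\{\nu:W(\nu,C(n))\ge0\}$ is an interval containing $n$. It also contains $n^*$, by Lemma 6(c). Hence it contains $\lfloor n^*\rfloor$ or $\lceil n^*\rceil$, and the value of $C$ at that integer is at most $C(n)$.

*Case 2: $S_2<S_1$, so that $n^*=1$.* Put $\bar c=J(S_1)=c_1+g_2(S_1)\ge z$. By (4) and (3),

$$\sum_{y\le S_1}[\bar c-A_2(y)]^+=\sum_y[c_1-g_1(y)]^++\sum_y[\bar c-J(y)]^+\ge k_1+k_2 .$$

Thus $C(1)\le\bar c$, and we need only consider $n$ with $c=C(n)\le\bar c$.

Among $e_1,\dots,e_l$, replace every entry that comes from a full copy by $c_1$. By (3), this raises their sum by at most $(n-1)k_1$. The remaining entries form an initial part of the half copy. Hence

$$\sum_{y=y_0}^{y_0+l-1}[c-F_n(y)]\le(n-1)k_1+\sum_{y=y_0}^{y_0+l-1}\big[c-g_2(y)-\min\{g_1(y),c_1\}\big].$$

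On the right, the terms with $y\le S_1$ equal $c-A_2(y)$, and those with $y>S_1$ are negative. Maximizing over $l$ gives $0=W(n,c)\le W(1,c)$. Therefore $C(1)\le C(n)$. □

### 6.2. Any Number of Stages

For $N\ge3$, we do not prove a uniform 98% guarantee with integer quantities. We prove the following bound, in which

$$\Delta=\min\Big\{\frac p2,\ \frac H2,\ \frac{p+H}8\max_d\Pr(D=d)\Big\}.$$

**Theorem 5.** *Let $C_{\mathbb Z}$ be the optimal cost of the $N$-stage integer model with zero leadtimes above Stage 1. There is an integer policy, randomized only at time zero, whose expected average cost is at most $\rho_NB\le\rho_N(C_{\mathbb Z}+\Delta)$. Its effectiveness is at least $(1-f_1^*)/\rho_N$, where $1/f_1^*$ is the target number of demands per shipment into Stage 1.*

**Proof.** Let $y(\cdot)$ be the periodic path from Theorem 3. Draw $\tau$ uniformly over one period and, independently, $\theta$ uniformly on $[0,1)$. For integer $t$, set

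$$Y_i(t)=\lfloor y_i(t+\tau)+\theta\rfloor.$$

These levels are ordered and fall by at most one per period. They require a shipment only if $y_i$ has jumped during the preceding unit of time. Each $g_i$ is linear between consecutive integers, so averaging over $\theta$ leaves it unchanged. The expected cost is thus at most $\rho_NB$.

Conversely, take any integer policy $Y$ and a constant $s\in\{0,\frac12,1\}$. Set $y_i(t+u)=Y_i(t)+s-u$ for $0\le u<1$. This is a continuous policy with the same shipments.

Along the direction $(1,\dots,1)$, the slopes of $\sum_i g_i(y_i)$ lie in $[-p,H]$. So the average cost rises by at most $p/2$ when $s=0$, and by at most $H/2$ when $s=1$. When $s=\frac12$, it rises in period $t$ by one eighth of the jump in the slope of $g_1$ at $Y_1(t)$. That jump is $(p+H)\Pr(D=d)$ at level $d$. Theorem 1 now gives $B\le C_{\mathbb Z}+\Delta$.

Finally, Lemma 4(b) gives $\sum_{j\ge i}m_{ij}\ge p/f_1^*$. By Lemma 4(c),

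$$f_1^*B\ge p^2\sum_i\beta_i=\frac{pH}{p+H}\ge\Delta .$$

Hence $C_{\mathbb Z}\ge(1-f_1^*)B$. □

## 7. Assembly Systems

Now let the stages form a tree rooted at Stage 1. Each Stage $i\ge2$ feeds a single successor $\operatorname{suc}(i)$, and the leaves order from unlimited sources. Units are chosen so that an end item uses one unit from every stage. The costs are those of §2.1, and feasibility means $y_i\ge y_{\operatorname{suc}(i)}$. Like Sun and Atkins (1997) in the deterministic case, we compare the tree with serial systems.

**Theorem 6.** *Every $N$-stage assembly system with zero leadtimes above Stage 1 and continuous quantities has a policy of the form in Theorem 3 whose cost is at most $\rho_N$ times optimal.*

**Proof.** Modify step $j$ of §3.1 as follows. Call a nonempty set $X$ of unassigned stages *admissible* if it forms, together with the assigned stages, a subtree containing the root. Let $s(X)$ solve $V_J(s)=\sum_{i\in X}k_i$ for $J=U_{j-1}+\sum_{i\in X}g_i$. As block $j$, take a minimizer of $s(X)$ that is maximal under inclusion. Define $U_j$ and $B$ as before.

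Call a numbering of the stages *consistent* if it lists the blocks in order and places every stage after its successor. Under such a numbering, every set $\{a,\dots,i\}$ examined in §3.1 is admissible. The serial procedure therefore returns the same blocks and the same $B$.

Fix one consistent numbering. A policy for that serial system is feasible for the tree and has the same cost. Theorem 3 thus gives a policy with cost at most $\rho_NB$.

For the lower bound, apply the postponement of §2.2, working outward from the root. On any path and any horizon $T$, the run counts then satisfy $\nu_i\le\nu_{\operatorname{suc}(i)}$. So some consistent numbering makes $\nu_i$ nonincreasing within each block. Since $y_i\ge y_1$ for all $i$, Lemma 2 shows that the cost up to time $T$ is at least $BT-\sum_ik_i$. □
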